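# MONOTONE NETWORKS DO NOT ESCAPE THE WIDTH BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-plus inference for a linear code needs size exponential in the code's interface dimension $\rho$, and smoothing the minimum does not help. We ask whether other monotone operations do. We allow every nondecreasing, locally Lipschitz gate with two inputs, which admits alternating $\min$ and $\max$, positive weights, and nonconvex activations. For some relations these gates save an exponential factor. For linear codes the barrier survives: every code of length $n$ needs size $\exp(\Omega(\rho/(\log\rho\,\log^2 n)))$. Over a fixed field, this determines the exponent for every code up to a polylogarithmic factor. The loss disappears for all asymptotically good codes, which need size $2^{\Omega(n)}$, and for grid cycle codes, which need $2^{\Theta(\sqrt n)}$. The proof differentiates the network at a point where all codewords tie, and then uses two new inequalities for matroid base polytopes. The same derivative shows that variable elimination is optimal on every factor graph up to a linear factor. It also gives exponential bounds for assignment and arborescences.

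## 1 INTRODUCTION

A relation $\mathcal R\subseteq\prod_{i\in X}\Sigma_i$ and a table of unary scores $u$ define the inference value

$$\Phi_{\mathcal R}(u)=\min_{c\in\mathcal R}\sum_{i\in X}u_{i,c_i}.\tag{1}$$

When $\mathcal R$ is a $q$-ary linear code $\mathcal C$, this is soft-decision decoding. Anonymous (2027) proved that the least size of a min-plus network satisfies $q^{\rho}\le S_{\min}(\mathcal C)\le O(nq+nq^{2\rho})$, and that the lower bound persists when $\min$ is smoothed. That work leaves the code bound open for positive scalar gates and for networks that use both $\min$ and $\max$.

We treat both, together with every other locally Lipschitz monotone gate. Writing $S_{\rm mon}$ for size in this model, our main result is that every linear code satisfies

$$\exp\Big(\Omega\Big(\frac{\rho}{\log\rho\,\log^2 n}\Big)\Big)\le S_{\rm mon}(\mathcal C)\le O(nq+nq^{2\rho}).\tag{2}$$

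No general transfer from min-plus networks can prove this, since some relations have $S_{\rm mon}=O(n^2)$ and $S_{\min}=2^{\Omega(n)}$ (Proposition 3).

Our main tool is a *local shadow*, obtained by differentiating each node at a generic score table on which all feasible words tie. The derivative gives the node a set of coordinates, its scope. A node can contribute to the output only if it guesses the optimal word on its scope from the scores in that scope. For codes, we then construct one erasure pattern that defeats the guesses of all nodes with a balanced scope.

The method has three further consequences. First, the exponent has the optimal order for good codes over a fixed field and for grid cycle codes. Second, inference on any factor graph of treewidth $t$ needs size $q^{t+1}/4$. Third, assignment needs size $\binom n{\lfloor n/2\rfloor}$ and minimum arborescence needs size $2^{\Omega(n)}$. The assignment bound improves the $2^{0.918n}$ bound of Hertrich & Stargalla (2026) to the optimal exponent, in a larger model.

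## 2 Monotone Inference Layers

Let $n=|X|$, let the alphabets be finite, and let $\mathcal R$ be nonempty. Write $u_c=(u_{i,c_i})_{i\in X}\in\mathbb R^X$, and let $Q$ be the cube of score tables with entries in $[0,1]$.

**Definition 1.** *A* monotone network *is a finite DAG of literals $u_{i,a}$ and gates. Each gate has at most two inputs and applies its own real function, which is locally Lipschitz and nondecreasing in each input. Size counts literals and gates. The least size of a monotone network equal to $\Phi_{\mathcal R}$ on $Q$ is $S_{\rm mon}(\mathcal R)$.*

Constants and positive scalars can be absorbed into gates. A neuron with $m$ nonnegative weights and a nondecreasing, locally Lipschitz activation costs at most $m$ gates. The model thus contains $(\min,\max,+)$ circuits, scalar tropical circuits, the networks of Sill (1997), and positive-weight sigmoid networks.

We write $S_{\min}(\mathcal R)$ for the least size of a network of $\min$ gates, $+$ gates and free constants that is exact on all real scores. Clearly $S_{\rm mon}\le S_{\min}$. Lower bounds on $S_{\rm mon}$ also apply in the ray regime of Anonymous (2027).

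**Proposition 2.** *Suppose that each gate of a network $N$ has at most two inputs and lies within bounded distance of a nondecreasing, globally Lipschitz function. If $|N(tu)-\Phi_{\mathcal R}(tu)|=o(t)$ as $t\to\infty$ for every $u\in Q$, then $|N|\ge S_{\rm mon}(\mathcal R)$.*

The additional gates can be very powerful.

**Proposition 3.** *There are relations $\mathcal R\subseteq\{0,1\}^n$ with $S_{\min}(\mathcal R)=2^{\Omega(n)}$ that have exact $(\min,\max,+)$ networks of size $O(n^2)$.*

Appendix A proves both propositions.

## 3 Neutral Scores and the Local Shadow

Fix a monotone network that equals $\Phi_{\mathcal R}$ on $Q$, and identify each node $g$ with the function it computes.

### 3.1 The local shadow

Call a score table $v$ *neutral* if $\sum_i v_{i,c_i}$ is the same for all $c\in\mathcal R$. Neutral tables form a linear space $W$. For $y\in\mathbb R^X$, the table $\bar y$ with $\bar y_{i,a}=y_i$ is neutral. Hence $v\mapsto v_c$ maps $W$ onto $\mathbb R^X$, and $W$ meets the interior of $Q$.

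For $c\in\mathcal R$ and $y\in[0,1]^X$, let $g^c(y)$ be the value of $g$ on the table with entry $y_i$ at each position $(i,c_i)$ and entry $1$ elsewhere. Monotonicity gives

$$g(u)\le g^c(u_c)\qquad(u\in Q).\tag{3}$$

All these functions are Lipschitz on their cubes. By Rademacher's theorem, there is a point $w\in W\cap\operatorname{int}Q$ such that every restriction $g|_W$ is differentiable at $w$ and every $g^c$ is differentiable at $w_c$. Here we use that a surjective linear map pulls null sets back to null sets. Fix this $w$.

**Definition 4.** *The* local shadow *assigns to each node $g$ a weight vector, a scope, and a set of accepted words:*

$$\pi_g=\nabla_y\,g(w+\bar y)\big|_{y=0}\in\mathbb R^X_{\ge0},\qquad S_g=\operatorname{supp}\pi_g,\qquad A_g=\{c\in\mathcal R:g^c(w_c)=g(w)\}.$$

A literal $u_{i,a}$ has scope $\{i\}$ and accepts exactly the words with $c_i=a$. The output has weight vector $\mathbf 1$ and accepts all of $\mathcal R$, because there $g^c(y)=\sum_i y_i$.

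**Lemma 5.** *If $c\in A_g$, then $\nabla g^c(w_c)=\pi_g$. For each $v\in W$, the number $\langle\pi_g,v_c\rangle$ is the same for all $c\in A_g$.*

*Proof.* By (3), the function $u\mapsto g^c(u_c)-g(u)$ on $W$ has a local minimum at $w$. So for $v\in W$, the number $\langle\nabla g^c(w_c),v_c\rangle$ is the derivative of $g$ at $w$ in direction $v$. Taking $v=\bar y$ gives the first claim, and general $v$ gives the second. □

**Theorem 6.** *Let $z$ be any real score table and let $c\in\mathcal R$ be optimal for $z$. There is a set of nodes, called* active, *that contains the output and has two properties.*

1. *If $g$ is active, then $c\in A_g$, and $c$ minimizes $\langle\pi_g,z_{c'}\rangle$ over $c'\in A_g$.*
2. *The scope of an active gate is contained in the union of the scopes of its active children.*

*Proof.* Put $g'(z)=\limsup_{\delta\downarrow0}(g(w+\delta z)-g(w))/\delta$. By (3) and Lemma 5,

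$$g'(z)\le\langle\pi_g,z_{c'}\rangle\qquad(c'\in A_g).\tag{4}$$

Call $g$ active if $c\in A_g$ and $g'(z)=\langle\pi_g,z_c\rangle$. Property 1 follows from (4). The output is active because $w$ is neutral, so that $\Phi_{\mathcal R}(w+\delta z)=\Phi_{\mathcal R}(w)+\delta\Phi_{\mathcal R}(z)$.

Suppose that a gate $g$ is active and that $j\in S_g$ lies in the scope of no active child. Put $y_\delta=w_c+\delta(z_c-\eta e_j)$. We claim that, for a sufficiently small fixed $\eta>0$, every child $a$ satisfies

$$a(w+\delta z)\le a^c(y_\delta)+o(\delta).\tag{5}$$

If $c\notin A_a$, then $a(w)<a^c(w_c)$, and continuity gives (5). If $c\in A_a$, then by Lemma 5 it suffices that

$$a'(z)\le\langle\pi_a,z_c\rangle-\eta\pi_{a,j}.$$

For active $a$ this holds because $\pi_{a,j}=0$. For inactive $a$ it holds for small $\eta$, because (4) is strict at $c'=c$.

The gate $g$ is nondecreasing and locally Lipschitz, so (5) gives $g(w+\delta z)\le g^c(y_\delta)+o(\delta)$. Thus $g'(z)\le\langle\pi_g,z_c\rangle-\eta\pi_{g,j}$. Since $\pi_{g,j}>0$, this contradicts the activity of $g$. □

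### 3.2 From size to guessing

A *test* is a finitely supported random score table $z$ that always has a unique optimal word $c(z)$. Write $z|_S$ for the scores at coordinates in $S$. Let $p(S)$ be the largest probability with which a function of $z|_S$ equals $c(z)|_S$. Call $S$ *$Z$-balanced* if $|Z|/3\le|S\cap Z|\le2|Z|/3$.

**Corollary 7.** *For every test there are functions $\gamma_g$, and a set of active nodes for each outcome $z$, such that:*

1. *every active node satisfies $\gamma_g(z|_{S_g})=c(z)|_{S_g}$;*
2. *for every $Z\subseteq X$ with $|Z|\ge2$, some active node has a $Z$-balanced scope.*

*In particular, for every such $Z$,*

$$\sum_{g:\ S_g\text{ is }Z\text{-balanced}}p(S_g)\ge1.\tag{6}$$

*Proof.* Choose one table $\zeta$ so small that $c(z)$ is optimal for $z+\zeta$ for every outcome $z$. By avoiding finitely many hyperplanes, we also ensure that words which differ on $S_g$ have different values of $\langle\pi_g,(z+\zeta)_c\rangle$.

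The minimizers of this quantity over a nonempty $A_g$ then agree on $S_g$. Their common restriction depends only on $z|_{S_g}$, and we call it $\gamma_g(z|_{S_g})$. Theorem 6, applied to $z+\zeta$, gives the first claim.

For the second, take the first active node, in topological order, whose scope contains more than $2|Z|/3$ elements of $Z$. It is not a literal. The scopes of its active children cover its scope, so one of them is $Z$-balanced. A union bound gives (6). □

The scopes do not depend on the test. We may therefore choose the test after seeing them.

## 4 The Barrier for Every Linear Code

### 4.1 Interface dimension and slack

Let $\mathcal C\le\mathbb F_q^X$, and let $r(S)$ be the dimension of its projection onto $S$. The dimension of the interface at $S$ is

$$\lambda(S)=r(S)+r(X\setminus S)-r(X).$$

Each edge of a tree with leaf set $X$ and internal degree three splits $X$ in two. The number $\rho$ is the minimum, over such trees, of the largest value of $\lambda$ on these splits.

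**Theorem 8.** *There is an absolute constant $c_0>0$ such that every linear code over a finite field with $\rho\ge3$ satisfies*

$$\ln S_{\rm mon}(\mathcal C)\ge\frac{c_0\,\rho}{\ln\rho\,\ln^2n}.$$

*In particular, $S_{\min}(\mathcal C)\le S_{\rm mon}(\mathcal C)^{O(\log^3n)}$ for fixed $q$.*

An *information set* is a set $I$ with $|I|=r(I)=r(X)$. Let $B$ be the convex hull of the indicator vectors of information sets. For $x\in B$, define the *slack*

$$f_x(S)=r(S)-\sum_{i\in S}x_i\ \ge0,$$

and write $f_I$ when $x=\mathbf 1_I$. If only the symbols on $I$ are revealed, an observer confined to $S$ lacks exactly $f_I(S)$ symbols of information about $c|_S$.

The difficulty is that $\lambda(S)=f_I(S)+f_I(X\setminus S)$, while only the first term obstructs a guess. We need one information set that puts enough of the interface on that side for all relevant scopes at once. We first find a fractional solution and then round it. Both lemmas hold for arbitrary matroids and are proved in Appendix B.

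**Lemma 9.** *If $\rho\ge3$, there are $Z\subseteq X$ with $|Z|=\rho-1$ and $x\in B$ such that every $Z$-balanced set $S$ satisfies*

$$f_x(S)\ge\frac{\rho-1}{48\lceil12\ln(12\rho)\rceil}.$$

**Lemma 10.** *Let $n\ge2$, and let $\mathcal S$ be a nonempty family of subsets of $X$. Suppose that some point of $B$ has slack at least $D\ge1$ on every member of $\mathcal S$. Then some information set $I$ satisfies*

$$f_I(S)\ge D/2-32\ln^2n\,\ln|\mathcal S|\qquad(S\in\mathcal S).$$

*Proof of Theorem 8.* Take an exact network of size $s$. It has a literal for every coordinate, so $s\ge n$. Take $Z$ from Lemma 9, and let $D$ be the bound in that lemma. We show that

$$\ln s\ge\frac{D}{64\ln^2n+3}.\tag{7}$$

For $D<1$ this follows from $s\ge2$. Otherwise apply Lemma 10 to the family $\mathcal S$ of $Z$-balanced scopes, which has between $1$ and $s$ members. Let $I$ be the resulting information set.

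Draw $c\in\mathcal C$ uniformly. Put $z_{i,a}=1$ if $i\in I$ and $a\ne c_i$, and put $z_{i,a}=0$ otherwise. The unique optimum is $c$. The table $z|_S$ takes $q^{|I\cap S|}$ values, while $c|_S$ is uniform on $q^{r(S)}$ values. Hence $p(S)\le q^{-f_I(S)}$. By (6), some $S\in\mathcal S$ has $f_I(S)\le\log_qs$. Therefore

$$D/2-32\ln^2n\,\ln s\le\log_2s,$$

which gives (7). The last claim follows from $S_{\min}=O(nq+nq^{2\rho})$ and $s\ge n$. □

### 4.2 Good codes and the grid family

For two central families, other tests remove the logarithmic loss. The proofs are in Appendix C.

**Theorem 11.** *A linear code of length $n$, dimension $\kappa\ge1$ and minimum distance $d\ge2$ satisfies*

$$\ln S_{\rm mon}(\mathcal C)\ge\frac{\kappa d}{12n\,(1+\log_{3/2}(n/d))}.$$

*Every asymptotically good family therefore needs size $2^{\Omega(n)}$.*

**Theorem 12.** *The binary cycle code of the $k\times k$ grid, which has length $n=2k(k-1)$, satisfies $S_{\rm mon}=2^{\Theta(k)}$.*

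The Boolean version of the grid problem asks whether a codeword avoids a given set of forbidden symbols. It reduces to detecting odd cycles in the planar dual and has polynomial-size monotone circuits. Theorem 12 therefore cannot be read off from that version.

## 5 Other Inference Layers

Let $V$ be a set of $q$-valued variables, and let $X$ be a family of nonempty subsets of $V$, called factors, that covers $V$. Each factor has a score for each of its labelings, and $\mathcal R$ consists of the consistent choices. Then (1) is MAP inference. Let $t$ be the treewidth of the graph that joins two variables when they share a factor.

**Theorem 13.** *For every factor graph and every $q\ge2$,*

$$q^{t+1}/4\le S_{\rm mon}(\mathcal R)\le O\big((|V|+|X|)\,q^{t+1}\big).$$

For assignment, $\mathcal R$ is the set of permutations of $[n]$. For arborescences, each vertex of $[n]$ chooses a parent in $\{0,\dots,n\}$ so that the choices form a tree rooted at $0$. This is the layer used in non-projective dependency parsing.

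**Theorem 14.** *For $n\ge2$, assignment satisfies $\binom n{\lfloor n/2\rfloor}\le S_{\rm mon}\le O(n2^n)$. For even $n$, arborescences satisfy $S_{\rm mon}\ge(8/7)^{n/6}$.*

Appendix D proves both theorems.

## 6 Related Work

The closest results are the min-plus code bound of Anonymous (2027) and the bounds of Hertrich & Stargalla (2026) for assignment and arborescences with positive scalars. The latter extend Jerrum & Snir (1982), and their authors ask whether the loss in the exponents can be removed. Theorem 14 does this for assignment. Our arborescence bound has a smaller base than theirs but holds for many more gates. Choosing a node by the size of its support follows these works. Numeroso (2026) uses a related sensitivity analysis to recover dynamic programs from networks with nonnegative weights and min aggregation. In the min-plus models of these papers, each node is a minimum of affine forms. Theorem 6 needs no such representation.

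Jukna & Seiwert (2020) showed that adding $\max$ gates speeds up undirected spanning trees exponentially. Proposition 3 gives such a gap when every symbol has its own score, using the pseudo-complement idea of Berkowitz (1982). The earlier superpolynomial bounds that we know for nonconvex monotone networks of unrestricted depth come from hard Boolean functions (Pudlák, 1997; Mikulincer & Reichman, 2022). Treewidth bounds for monotone arithmetic and tropical circuits, which Theorem 13 parallels, appear in Komarath et al. (2022) and Korhonen (2021). Theorem 11 parallels the trellis bound of Lafourcade & Vardy (1995). Disjoint squares crossing a grid cut are also used by Le (2026), for decomposable circuits.

Lemma 15 adapts Razborov's (1992) random-function argument for submodular complexity measures to a setting where complements are not available. Lemma 10 combines it with pipage moves (Ageev & Sviridenko, 2004) and with the choice of a rarely separated pair under exponential weights (Chazelle & Welzl, 1989). Matroid discrepancy bounds such as those of Bansal & Nagarajan (2016) and Bérczi et al. (2026) depend on the sizes or the sparsity of the constraints. Lemma 10 instead keeps half of each guaranteed rank slack, up to logarithmic terms, however large the sets are.

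## 7 Discussion: Scope and Open Cases

**Subtraction.** Monotonicity cannot be dropped. Arborescences have $(\min,+,-)$ circuits of size $O(n^3)$ (Fomin et al., 2016). Carrying each value together with its negative turns these into $(\min,\max,+)$ circuits with negated inputs. Theorem 14 thus shows that negated inputs can save a factor $2^{\Omega(n)}$ in that model, a question raised by Jukna et al. (2020). A superpolynomial gap also follows from Kolman et al. (2026) together with Razborov's (1985) matching bound.

**What remains open.** Theorem 8 leaves a polylogarithmic gap in the exponent, and its bound does not grow with $q$. We do not know whether $q^{\Omega(\rho)}$ holds for every code. Our results concern exact computation on a cube and sublinear error on rays. They give no explicit error bound at a fixed precision, and they do not cover general discontinuous gates.

## 8 Conclusion

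The width barrier for codes does not depend on min-plus algebra or on convexity. Up to polylogarithmic factors in the exponent, it holds over each fixed field for all locally Lipschitz monotone networks. The local shadow reduces such bounds to guessing part of an optimum from part of the scores.

## A Proofs for Section 2

*Proof of Proposition 2.* Let a gate $\psi$ be within bounded distance of the nondecreasing Lipschitz function $\psi^0$. The functions $\psi^0(t\,\cdot)/t$ with $t\ge1$ share a Lipschitz constant and are bounded at the origin. By Arzelà–Ascoli, there is one sequence $t_m\to\infty$ along which they converge locally uniformly for every gate.

Each limit $\bar\psi$ is nondecreasing and Lipschitz, and it is also the locally uniform limit of $\psi(t_m\,\cdot)/t_m$. Let $\bar N$ have the wiring of $N$ and the gates $\bar\psi$. Induction along the DAG gives $N(t_mu)/t_m\to\bar N(u)$. Since $\Phi_{\mathcal R}$ is positively homogeneous, $\bar N=\Phi_{\mathcal R}$ on $Q$. □

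*Proof of Proposition 3.* Take asymptotically good binary linear codes $\mathcal C$ in which all weights are even. Let $\mathcal R$ consist of $\mathcal C$ and all words of odd weight.

*Upper bound.* Compute

$$L_{i,a}=u_{i,a}+\sum_{j\ne i}\min(u_{j,0},u_{j,1}),\qquad M_2=\min_i\max(L_{i,0},L_{i,1}).$$

By continuity we may assume that the cheapest word $y\in\{0,1\}^n$ is unique. Let $M_1$ be its cost. Then $M_2$ is the second-smallest cost, and it is attained at a neighbor of $y$. Also $L_{i,y_i}=M_1$ and $L_{i,1-y_i}\ge M_2$.

Membership in $\mathcal R$ has an AND/OR circuit of size $O(n^2)$ in the literals $[y_i=a]$. Replace these literals by $L_{i,a}$, AND by $\max$, and OR by $\min$. The resulting value $K$ equals $M_1$ if $y\in\mathcal R$, and is at least $M_2$ otherwise. In the second case every neighbor of $y$ has odd weight and lies in $\mathcal R$. Hence $\Phi_{\mathcal R}=\min(K,M_2)$.

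*Lower bound.* Take a min-plus network for $\Phi_{\mathcal R}$. By homogeneity, its constants can be set to zero. Its formal expansion is then a minimum of linear forms with nonnegative integer coefficient vectors. These vectors have the same convex hull as the one-hot encodings of $\mathcal R$. That hull has no other integer points, so the two sets of vectors coincide.

Split each node in two according to the parity of the number of literals $u_{i,1}$ in a form, and discard empty parts. This multiplies the size by at most six. The even part of the output computes $\Phi_{\mathcal C}$, so Theorem 11 applies. □

## B Proofs of the Slack Lemmas

By Edmonds (1970), $B$ is the set of $x$ with $f_x(S)\ge0$ for all $S$ and $f_x(X)=0$. The greedy formula from the same work gives, for $x\in B$ and $h\in\mathbb R^X$,

$$F_x(h):=\max_{y\in B}\langle h,y-x\rangle=\int_{\mathbb R}f_x(\{i:h_i\ge\tau\})\,d\tau.\tag{8}$$

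Thus $F_x$ is nonnegative, convex, positively homogeneous, and unchanged by adding a constant to $h$. It satisfies $F_x(\mathbf 1_S)=f_x(S)$. Submodularity of $f_x$ gives

$$F_x(h\vee h')+F_x(h\wedge h')\le F_x(h)+F_x(h'),\tag{9}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

A set *separates* two elements if it contains exactly one of them. The *atoms* of a list of sets are the classes of elements that no set in the list separates. For a distribution $\mu$ on sets, let $d_\mu(i,j)$ be the probability that $S\sim\mu$ separates $i$ and $j$.

**Lemma 15.** *Let $x\in B$ and $S_1,\dots,S_T\subseteq X$. Put $h=\sum_j\mathbf 1_{S_j}$ and $\Delta=\sum_jf_x(S_j)$. Every union $U$ of atoms satisfies*

$$F_x(h+\mathbf 1_U)\le4\Delta.\tag{10}$$

*If all atoms are singletons, then*

$$\nu(x):=\sum_ix_i(1-x_i)\le4\Delta.\tag{11}$$

*Proof. Random unions.* We first show by induction on $T$ that $\mathbb E F_x(h+\mathbf 1_R)\le\Delta$ for a uniformly random union $R$ of atoms. For $T=0$ both sides vanish.

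To add a set $S$ to the list, take independent uniform unions $R,R'$ of the old atoms, and put

$$a=h+\mathbf 1_R,\qquad b=h+\mathbf 1_{R'}+2\cdot\mathbf 1_S-\mathbf 1.$$

We have $b\ge a$ on $S$ and $b\le a$ outside $S$. Therefore

$$a\vee b=h+\mathbf 1_S+\mathbf 1_{(R'\cap S)\cup(R\setminus S)},\qquad a\wedge b=h+\mathbf 1_S+\mathbf 1_{(R\cap S)\cup(R'\setminus S)}-\mathbf 1.$$

Each of the two composite sets is a uniform union of the new atoms. By induction and subadditivity, $\mathbb E[F_x(a)+F_x(b)]\le2\Delta+2f_x(S)$. Now (9) completes the step.

*Fixed unions.* The function $G(U)=F_x(h+\mathbf 1_U)$ is nonnegative and, by (9), submodular. So both $G(U\cup U')$ and $G(U\cap U')$ are at most $G(U)+G(U')$.

Let $R$ be uniform and put $R'=R\mathbin\triangle U$. Then $U=(R\setminus R')\cup(R'\setminus R)$, which gives

$$G(U)\le G(R)+G(X\setminus R')+G(R')+G(X\setminus R).$$

Each of the four sets on the right is a uniform union of atoms. Taking expectations proves (10).

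*Singleton atoms.* Let $I$ be a random information set with $\mathbb E\mathbf 1_I=x$. By (8) and (10),

$$4\Delta\ge F_x(h+\mathbf 1_I)\ge\langle h+\mathbf 1_I,\mathbf 1_I-x\rangle.$$

The right side has expectation $\nu(x)$. □

*Proof of Lemma 9.* We use the following theorem of Oum & Seymour (2006, Section 5). Let $\lambda$ be an integer-valued symmetric submodular function with $\lambda(\varnothing)=0$ and $\lambda(\{i\})\le1$ for all $i$. If its branchwidth exceeds $\ell$, then some set $Z$ of size $\ell$ satisfies

$$\lambda(L)\ge\min(|Z\cap L|,|Z\setminus L|)\qquad(L\subseteq X).\tag{12}$$

Our $\lambda$ has branchwidth $\rho$, so we take $\ell=\rho-1$.

*A dual distribution.* Let $D=\max_{x\in B}\min_Sf_x(S)$, where $S$ ranges over the $Z$-balanced sets. The minimax theorem gives a distribution $\mu$ on these sets with $\mathbb E_\mu f_x(S)\le D$ for every $x\in B$. Put $m=\mathbb E_\mu\mathbf 1_S$, and fix $x\in B$ minimizing $\langle m,x\rangle$. Then $F_x(-m)=0$.

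*A function with cheap level sets.* Let $T=\lceil12\ln(12\rho)\rceil$, and draw $S_0,S_1,\dots,S_T$ independently from $\mu$. Define $h$ and the atoms using $S_1,\dots,S_T$ only. If an atom meets $Z$, its representative is its first element of $Z$ in a fixed order. Let $U$ be the union of the atoms whose representative lies in $S_0$, and put $\varphi=\mathbb E[\mathbf 1_U\mid S_0]$.

Subadditivity, Jensen's inequality and (10) give

$$F_x(\varphi)\le F_x(Tm+\varphi)+F_x(-Tm)\le\mathbb E[F_x(h+\mathbf 1_U)\mid S_0]\le4TD.$$

The same argument for $X\setminus U$ gives $F_x(\mathbf 1-\varphi)\le4TD$. Put $L_\tau=\{i:\varphi_i\ge\tau\}$. By (8), for every value of $S_0$,

$$\int_0^1\lambda(L_\tau)\,d\tau=F_x(\varphi)+F_x(\mathbf 1-\varphi)\le8TD.\tag{13}$$

*The level sets split $Z$.* Let $i\in Z$, and let $i'$ be the representative of its atom. An element $j$ with $d_\mu(i,j)>1/12$ shares this atom with probability at most $e^{-T/12}$. Since $S_0$ is independent of $i'$,

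$$\Pr[\mathbf 1_U(i)\ne\mathbf 1_{S_0}(i)]=\mathbb E\,d_\mu(i,i')\le\tfrac1{12}+\ell e^{-T/12}\le\tfrac16.$$

We can therefore fix a balanced $S_0$ for which

$$\int_0^1|(L_\tau\mathbin\triangle S_0)\cap Z|\,d\tau=\sum_{i\in Z}|\varphi_i-\mathbf 1_{S_0}(i)|\le\ell/6.$$

By (12), $\lambda(L_\tau)\ge\ell/3-|(L_\tau\mathbin\triangle S_0)\cap Z|$. The integral in (13) is thus at least $\ell/6$, and $D\ge\ell/(48T)$. □

*Proof of Lemma 10.* Put $s=|\mathcal S|$ and $\alpha=1/(32\ln^2n)$, and define

$$\Psi(x)=-\frac1\alpha\ln\Big(\frac1s\sum_{S\in\mathcal S}e^{-\alpha f_x(S)}\Big).$$

This soft minimum satisfies

$$\min_{S\in\mathcal S}f_x(S)\le\Psi(x)\le\min_{S\in\mathcal S}f_x(S)+\alpha^{-1}\ln s.\tag{14}$$

Let $D^*=\max_B\Psi\ge D$ and $\beta=D^*/(2\ln n)$. Choose $x\in B$ maximizing

$$\Psi(x)-\beta\ln(1+\nu(x)).$$

On $B$ we have $1\le1+\nu\le1+n/4\le n$, so $\Psi(x)\ge D^*/2$. By (14), it suffices to show that $x$ is integral. Write $\nu=\nu(x)$.

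Let $\mu$ be the distribution on $\mathcal S$ proportional to $e^{-\alpha f_x(S)}$. Then $\ln(s\mu(S))=\alpha(\Psi(x)-f_x(S))$. Relative entropy is nonnegative, so

$$\mathbb E_\mu f_x(S)\le\Psi(x)\le D^*.\tag{15}$$

*Free pairs are often separated.* Call a pair $i\ne j$ *free* if no subset of $X$ with zero slack at $x$ separates it. Suppose that a free pair exists. For any free pair, $x\pm\eta(e_i-e_j)\in B$ for small $\eta$. Along this direction,

$$\Psi''=-\alpha\operatorname{Var}_\mu\big(\mathbf 1_S(i)-\mathbf 1_S(j)\big)\ge-\alpha\,d_\mu(i,j),\qquad\big(-\ln(1+\nu)\big)''\ge\frac4{1+\nu}.$$

The second derivative of the objective is nonpositive at its maximum. Hence every free pair satisfies

$$d_\mu(i,j)\ge d_0:=\frac{4\beta}{\alpha(1+\nu)}=\frac{64D^*\ln n}{1+\nu}.$$

In particular $d_0\le1$, which forces $\nu>1$.

*A cheap list separates all pairs.* Draw $T$ independent sets from $\mu$, where

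$$T=\Big\lceil\frac{2\ln n}{d_0}\Big\rceil\le\frac{4\ln n}{d_0}=\frac{1+\nu}{16D^*}.$$

They fail to separate some free pair with probability at most $\binom n2n^{-2}<1/2$. By (15) and Markov's inequality, their total slack exceeds $2TD^*$ with probability at most $1/2$.

Fix a draw for which neither event occurs, and append all sets of zero slack. The atoms are now singletons. So (11) gives $\nu\le8TD^*\le(1+\nu)/2$, contradicting $\nu>1$.

Thus there is no free pair. Applying (11) to the sets of zero slack alone gives $\nu=0$, so $x$ is integral. □

## C Good Codes and the Grid

*Proof of Theorem 11.* Put $\theta=\kappa/(2n)$, and choose $K\subseteq X$ maximizing $\theta|K|-r(K)$. Comparison with the empty set gives $r(K)\le\kappa/2$. So the shortened code $\mathcal C'=\{c\in\mathcal C:c|_K=0\}$ is nonzero, and $X'=X\setminus K$ has at least $d$ elements.

For $Y\subseteq X'$, the rank of $Y$ in $\mathcal C'$ is $r(K\cup Y)-r(K)\ge\theta|Y|$. Hence $\theta\mathbf 1$ lies in the independence polytope of $\mathcal C'$ on $X'$, and some point $x$ of its base polytope has all $x_i\ge\theta$.

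For every point $x$ of a matroid base polytope, Chekuri et al. (2010) give a random basis $I$ with $\Pr[I\cap Y=\varnothing]\le\prod_{i\in Y}(1-x_i)$ for all $Y$. Averaging this inequality over the subsets of $Y$ yields

$$\mathbb E\,2^{-|I\cap Y|}\le\prod_{i\in Y}(1-x_i/2)\le e^{-\theta|Y|/2}.\tag{16}$$

Fix $I$ and an exact network of size $s$. Draw $c\in\mathcal C'$ uniformly. Put $z_{i,a}=1$ if $i\in I\cup K$ and $a\ne c_i$, and put $z_{i,a}=0$ otherwise. The unique optimum in $\mathcal C$ is $c$.

Start with $Y=X'$. While $|Y|\ge d$, use Corollary 7 to choose an active node with a $Y$-balanced scope, and remove that scope from $Y$. The process stops after at most $m=1+\lfloor\log_{3/2}(n/d)\rfloor$ steps, with $d/3\le|Y|<d$. Record the chosen nodes as an $m$-tuple, repeating a node if necessary. The tuple determines $Y$.

For a fixed tuple, the functions $\gamma_g$ recover $c$ outside $Y$ from $c|_{I\setminus Y}$. This determines $c$, because $|Y|<d$. So at most a fraction $q^{-|I\cap Y|}$ of $\mathcal C'$ produces that tuple.

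Sum over the at most $s^m$ tuples with $d/3\le|Y|<d$, a family that does not depend on $I$. Averaging over $I$ with (16) gives $1\le s^me^{-\theta d/6}$, which proves the bound. □

*Proof of Theorem 12.* The codewords are the edge sets in which every degree is even. A column-by-column trellis gives the upper bound.

*Balanced sets split many squares.* Let $S$ be $X$-balanced, and color the edges by membership in $S$. Call a unit square *split* if it has edges of both colors. We claim that at least $(k-1)/3$ squares are split.

Otherwise, more than two thirds of the $k-1$ horizontal strips of squares contain no split square, and the same holds for vertical strips. Each such strip is monochromatic. They all have the same color, because horizontal and vertical strips meet. The horizontal strips partition the vertical edges equally, and the vertical strips partition the horizontal edges equally. So more than $2n/3$ edges have one color, a contradiction.

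*The test.* Mark each square independently with probability $1/2$. Keep a marked square if no other marked square shares a vertex with it. Set every $z_{e,0}$ to $0$. On the four edges of each kept square, set $z_{e,1}$ to $\pm1,\pm1,\pm1,\pm2$, with independent uniform signs. On all other edges, set $z_{e,1}=2n$.

A codeword using one of these other edges has positive cost. The kept squares are vertex-disjoint and have odd totals. The unique optimum is therefore the union of the kept squares with negative total.

*The guessing probability.* Reveal the set of kept squares to the guesser. For each kept split square, it must predict the sign of the total without seeing some edge of the square. With probability at least $1/4$, the other three signs leave the outcome to that edge. So it succeeds on this square with probability at most $7/8$. These bounds multiply, since the squares have independent signs.

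At least $(k-1)/27$ split squares have the same coordinates modulo $3$. They are kept independently, each with probability at least $2^{-9}$. Hence

$$p(S)\le(1-2^{-12})^{(k-1)/27},$$

and (6) gives size $2^{\Omega(k)}$. □

## D Proofs for Section 5

*Proof of Theorem 13.* Variable elimination gives the upper bound. For the lower bound, identify $\mathcal R$ with $[q]^V$. Let $V(S)$ be the union of the factors in $S$, and put $\partial S=V(S)\cap V(X\setminus S)$. Let $P_g$ be the set of variables on which all words of $A_g$ agree.

*Boundary variables are fixed.* Let $y\in\partial S_g$ lie in factors $i\in S_g$ and $j\notin S_g$, and fix a value $b$. Let $v$ give score $1$ to the labelings of $i$ with $y=b$, score $-1$ to the labelings of $j$ with $y=b$, and score $0$ elsewhere. This table is neutral. Moreover, $\langle\pi_g,v_c\rangle$ equals $\pi_{g,i}>0$ if $c$ sets $y=b$, and equals $0$ otherwise. Lemma 5 therefore gives $\partial S_g\subseteq P_g$.

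*Some node and its children fix many variables.* By Seymour & Thomas (1993), a graph $G$ of treewidth $t$ has a haven of order $t+1$. This assigns to each vertex set $U$ with $|U|\le t$ a component $H(U)$ of $G-U$, so that $U\subseteq U'$ implies $H(U')\subseteq H(U)$.

Fix $c$ and apply Theorem 6 with $z=0$. For an active node $g$, let $U_g$ be the union of $P_g$ and the sets $P_a$ of its active children. Suppose that $|U_g|\le t$ for every active $g$. We show by induction that $H(P_g)$ avoids $V(S_g)$.

For a literal this holds because $V(S_g)\subseteq P_g$. For a gate, $H(U_g)\subseteq H(P_a)$ avoids $V(S_a)$ for each active child $a$, and hence avoids $V(S_g)$. The connected set $H(P_g)$ contains $H(U_g)$ and avoids $\partial S_g$. Every edge leaving $V(S_g)$ starts in $\partial S_g$, so $H(P_g)$ also avoids $V(S_g)$.

At the output $V(S_g)=V$, which is a contradiction. Thus every $c$ has an active node with $|U_g|\ge t+1$.

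*Counting.* A network of size $s$ offers at most $4s$ choices of a node and a subset of its children. Each choice fixes $c$ on $U_g$, so it serves at most a fraction $q^{-t-1}$ of the words. Hence $4s\ge q^{t+1}$. □

*Proof of Theorem 14. Assignment.* Dynamic programming over subsets gives the upper bound. For each $j\in[n]$, the table $v_{i,a}=[a=j]$ is neutral, and $\langle\pi_g,v_c\rangle=\pi_{g,c^{-1}(j)}$. By Lemma 5, the image $c(S_g)$ is the same for all $c\in A_g$.

Fix a permutation $c$ and apply Theorem 6 with $z=0$. Take the first active node with $|S_g|>n/2$. It has two active children $a,b$ with $|S_a|,|S_b|\le n/2<|S_a\cup S_b|$. The sets $S_a$, $S_b\setminus S_a$ and $[n]\setminus(S_a\cup S_b)$ have sizes $m_1,m_2,m_3\le n/2$, and $g$ determines their images under $c$. By log-convexity of the factorial, one gate therefore serves at most

$$m_1!\,m_2!\,m_3!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!$$

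of the $n!$ permutations.

*Arborescences.* Pair the vertices of $[n]$ by a uniformly random perfect matching. Each vertex pays $0$ to choose its partner as parent. To choose the root, the smaller vertex of a pair pays a uniform value in $\{1,3\}$, and the larger pays a uniform value in $\{2,4\}$, all independently. Every other choice costs $2n$. In the unique optimum, the vertex of each pair with the lower root score chooses the root, and its partner chooses that vertex.

Let $S$ be $X$-balanced, and reveal the matching to the guesser. For a pair split by $S$, the guesser sees one root score and predicts the cheaper vertex with probability at most $3/4$. Thus $p(S)\le\mathbb E(3/4)^J$, where $J$ is the number of split pairs.

Expose the matching one pair at a time, always starting from the side of the cut with fewer unmatched vertices. During the first $\lceil n/6\rceil$ steps both sides are nonempty, so each new pair is split with conditional probability at least $1/2$. Hence $p(S)\le(7/8)^{n/6}$, and (6) completes the proof. □
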